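# A Characterization of the Conjugate Normalized Random Measures Supported on More Than Three Points

Claude

*Autonomous unpublished manuscript*

ABSTRACT. James, Lijoi & Prünster (2006) proved that the Dirichlet process is the only normalized homogeneous random measure with independent increments whose posteriors all remain in that class. We study the same question when prior and posterior may be normalizations of arbitrary completely random measures. No homogeneity or moment condition is imposed, and drift and fixed atoms are allowed. Unless the prior guess is supported on exactly three points, conjugacy holds if and only if the prior is the normalization of a gamma process, or of a deterministic measure, plus one fixed atom with an arbitrary independent mass. On three points this is false, and we exhibit a further conjugate family. Almost sure conjugacy at a single sample size $n$ already forces the stated form when the support has at least $2n+2$ points. Without fixed atoms, a prior in the class that is neither Dirichlet nor deterministic has its posterior outside the class almost surely, at every sample size.

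Key words: Bayesian non-parametrics, completely random measure, conjugacy, Dirichlet process, fixed atom, gamma characterization, Mellin transform

## 1. Introduction

Ferguson (1973) obtained the Dirichlet process by dividing a gamma process by its total mass, and showed that its posteriors are again Dirichlet processes. Regazzini *et al.* (2003) replaced the gamma process by an increasing additive process, which led to the normalized random measures with independent increments (normalized RMIs). James *et al.* (2006) asked whether conjugacy survives this generalization. They considered the homogeneous subclass (normalized HRMIs) and proved that only the Dirichlet process has all its posteriors in that subclass. Their argument uses homogeneity of every successive posterior to compute the predictive distributions, and concludes by the predictive characterization of Regazzini (1978) and Lo (1991). Later, James *et al.* (2009) showed that the posterior of a normalized RMI is a mixture, over one latent variable, of normalized RMIs with additional fixed atoms. See Lijoi *et al.* (2026) for a recent review, and Catalano & Lavenant (2023) for the related question of which random measures have the same normalization.

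These results leave open when the posterior is itself a normalized RMI. The distinction matters, because an observation creates an atom whose mass need not follow the Lévy measure governing the rest of the space. To ask for a homogeneous posterior is therefore to ask much more than independence of the increments. In the terminology of Lijoi & Prünster (2010), the question is one of structural conjugacy for the full class, which we now define.

Let $\mathbb X$ be a Polish space with Borel $\sigma$-field $\mathscr X$. A *completely random measure* (CRM; Kingman, 1967) is here an almost surely finite random measure $\mu$ whose values on disjoint sets are independent. If $\mu(\mathbb X)>0$ almost surely, we call

$$\tilde P=\mu/\mu(\mathbb X)\tag{1}$$

a normalized RMI, and we denote by $\mathscr N$ the class of laws so obtained. The prior guess is $P_0=\mathbb E[\tilde P]$, and $\kappa\in\{1,2,\dots,\infty\}$ is the number of points in its support. A *fixed atom* is a point $z$ with $P_0(\{z\})>0$. A normalized HRMI is the special case

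$$\mathbb E\big[e^{-\lambda\mu(A)}\big]=e^{-\alpha(A)\psi(\lambda)},$$

where $\alpha$ is a finite non-null measure and $\psi$ is the Laplace exponent of a driftless subordinator with infinite Lévy measure.

Given $\mu$, let $X_1,X_2,\dots$ be i.i.d. with distribution $\tilde P$. Write $m_n$ for the law of $X^{(n)}=(X_1,\dots,X_n)$, and $\Pi_x$ for a regular version of the law of $\tilde P$ given $X^{(n)}=x$. We say that $\tilde P$ is *conjugate* if, for every $n\ge1$, one has $\Pi_x\in\mathscr N$ for $m_n$-almost every $x$.

We determine all conjugate members of $\mathscr N$ with $\kappa\ne3$, and show that this restriction is necessary. For priors with infinite support, the theorem of James *et al.* (2006) is strengthened in three respects: the prior is arbitrary in $\mathscr N$, the posterior is only required to lie in $\mathscr N$, and any one sample size suffices.

Section 2 presents two conjugate families containing non-Dirichlet priors. Section 3 states the characterization and the result on independent random variables behind it. The proofs are collected in two appendices.

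## 2. Two conjugate families of normalized RMIs

Set $\psi_\theta(\lambda)=\theta^{-1}\log(1+\theta\lambda)$ for $\theta>0$, and $\psi_0(\lambda)=\lambda$. A random variable is *of type $\theta$* if its Laplace transform is $e^{-b\psi_\theta}$ for some $b>0$. It is thus gamma with scale $\theta$ if $\theta>0$, and a positive constant if $\theta=0$. A CRM $\gamma$ is of type $\theta$ if

$$\mathbb E\big[e^{-\lambda\gamma(A)}\big]=e^{-\beta(A)\psi_\theta(\lambda)},\qquad A\in\mathscr X,\ \lambda\ge0,$$

for a finite non-null measure $\beta$. Consider the measures

$$\mu=\gamma+J\delta_{x_0},\tag{2}$$

where $\gamma$ is of type $\theta$ for some $\theta\ge0$, $x_0\in\mathbb X$ is non-random, and $J\ge0$ is any finite random variable independent of $\gamma$. Let $\mathscr D\subset\mathscr N$ be the class of laws of their normalizations.

For $\theta>0$, a member of $\mathscr D$ is a convex combination of a point mass and a Dirichlet process, with an independent weight. Such combinations are known as outer spike and slab models (see Canale *et al.*, 2021). The next proposition shows that the particular form (2) is preserved by sampling. Its latent variable is that of James *et al.* (2009).

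**Proposition 1**

*If the law of $\tilde P$ is in $\mathscr D$, then $\Pi_x\in\mathscr D$ for every $n$ and $m_n$-almost every $x$.*

*Specifically, suppose that $\theta=1$ and $\beta(\{x_0\})=0$. Put $a=\beta(\mathbb X)$, and let $k$ of the observations $x_1,\dots,x_n$ equal $x_0$. Then $\Pi_x$ is the law of the normalization of*

$$\gamma'+(1+U)V\delta_{x_0}.$$

*Here $\gamma'$ is of type 1 with parameter $\beta+\sum_{i:x_i\ne x_0}\delta_{x_i}$, and $(U,V)$ is independent of $\gamma'$ with law proportional to*

$$u^{n-1}(1+u)^{-(a+n-k)}\,v^ke^{-uv}\,\mathrm du\;\mathbb P(J\in\mathrm dv),\qquad u>0,\ v\ge0.\tag{3}$$

*Example.* Let $\gamma$ be a unit-scale gamma process with parameter $\alpha$, and let $\mu(\mathrm dx)=c(x)\gamma(\mathrm dx)$ with $c$ measurable, positive and bounded. Suppose that $c=1$ except at a point $x_0$, where $c(x_0)=c_0\neq1$. Suppose also that $b=\alpha(\{x_0\})$ and $a=\alpha(\mathbb X\setminus\{x_0\})$ are positive. Then $\tilde P$ is conjugate by proposition 1. It is not a Dirichlet process, since the odds of $\{x_0\}$ have density proportional to $r^{b-1}(c_0+r)^{-a-b}$.

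On three points there is another conjugate family, of a different nature.

**Proposition 2**

*Let $\mathbb X=\{1,2,3\}$, let $a_1,a_2,a_3\ge1$, and put $a=a_1+a_2+a_3$. Consider the law on the simplex with density proportional to*

$$p_1^{a_1-1}p_2^{a_2-1}p_3^{a_3-1}\left(\frac1{1-p_2}+\frac1{1-p_3}\right).\tag{4}$$

*This law belongs to $\mathscr N$, is conjugate, and does not belong to $\mathscr D$.*

*It is the law of the normalization of $(Y_1,S_2/B_2,S_3/B_3)$. Here the five variables are independent, $Y_1$ has density proportional to $y^{a_1-1}(y+a-2)e^{-y}$, $S_j$ is unit-scale gamma with shape $a_j$, and $B_j$ is beta with parameters $(a-a_j-1,1)$.*

## 3. Characterization of the conjugate normalized RMIs

Our main result is that, apart from the three-point case, proposition 1 accounts for every conjugate prior.

**Theorem 1**

*Let $\tilde P$ be a normalized RMI with $\kappa\ne3$. Then $\tilde P$ is conjugate if and only if its law belongs to $\mathscr D$.*

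Necessity holds under a much weaker hypothesis. Call a subset of $\mathbb X^n$ *non-negligible* if it is not contained in a Borel set of $m_n$-measure zero.

**Theorem 2**

*Fix $n\ge1$, and let $\tilde P$ be as in (1) with $\kappa\ge2n+2$. Assume one of the following conditions.*

*(a) $\Pi_x\in\mathscr N$ for $m_n$-almost every $x\in\mathbb X^n$.*

*(b) $\Pi_x\in\mathscr N$ for all $x$ in a non-negligible subset of $\mathbb X^n$, and $\mu(\{z\})>0$ almost surely at every fixed atom $z$.*

*Then $\mu$ itself has the form (2).*

In particular, one observation decides conjugacy whenever $\kappa\ge4$. By proposition 2, four cannot be replaced by three, even if all sample sizes are used. For the usual non-parametric priors the free atom disappears, and one obtains a dichotomy.

**Corollary 1**

*Let $\tilde P$ be either a non-deterministic normalized RMI without fixed atoms, or a normalized HRMI with $\kappa=\infty$. If $\tilde P$ is not a Dirichlet process, then for every $n\ge1$*

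$$\Pi_x\notin\mathscr N\quad\text{for $m_n$-almost every }x.$$

*For a non-Dirichlet normalized HRMI with $\kappa<\infty$, the same holds whenever $2n+2\le\kappa$.*

The proofs do not use predictive distributions. Dividing the posterior by the likelihood of the grouped data reduces the problem to the following characterization. We write $|z|=z_1+\dots+z_d$, and call a function $F$ on $[0,\infty)^d$ *scale invariant* if $F(rz)=F(z)$ for all $r>0$.

**Proposition 3**

*Let $n\ge1$ and $d\ge2n+2$. Let $Y$ and $Z$ be random vectors in $[0,\infty)^d$, each with independent coordinates, none of which is almost surely zero. Suppose that, for some $c\in(0,\infty)$,*

$$\mathbb E\big[|Z|^nF(Z)\big]=c\,\mathbb E[F(Y)]\tag{5}$$

*for every measurable scale invariant $F\ge0$. Then there is $\theta\ge0$ such that all but at most one of $Y_1,\dots,Y_d$ are of type $\theta$.*

This statement is in the tradition of Lukacs (1955), and the use of Mellin transforms of ratios follows Kotlarski (1967). The proof has two steps. First, a polynomial of degree $n$ cannot involve $n+1$ disjoint pairs of coordinates in a single monomial, and this forces one pair to be of a common type. Secondly, that pair is used to fix the scale, after which positivity leaves room for only one exceptional coordinate.

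*Example (continued).* Let $c$ be any positive bounded weight, and let $\alpha$ have at least four support points. The Lévy density of $\mu(A)$ is $s^{-1}\int_Ae^{-s/c(x)}\alpha(\mathrm dx)$. By uniqueness of Laplace transforms, it is of gamma form only if $c$ is $\alpha$-almost everywhere constant on $A$. Theorem 2 and proposition 1 then show that $\tilde P$ is conjugate exactly when $c$ is $\alpha$-almost everywhere constant off a single point.

## 4. Concluding remarks

The necessity statements apply to every subclass of $\mathscr N$. In particular, corollary 1 with $n=1$ contains the 'only if' part of theorem 1 of James *et al.* (2006) whenever $\alpha$ has at least four support points. Sufficiency uses the fact that the mass of a fixed atom may have any distribution.

The positivity assumption in theorem 2(b) cannot be dropped. Add to a unit-scale gamma process with diffuse parameter two fixed atoms, whose masses are independently zero or standard exponential, with equal probabilities. The resulting measure is not of the form (2). Yet observing one of the two atoms reveals that its mass is positive, and the posterior then lies in $\mathscr D$.

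Two questions about finite supports are not settled here. We do not list all conjugate priors on three points. We also do not know whether the bound $2n+2$ in theorem 2, which is sharp for $n=1$, can be lowered for $n\ge2$.

## Appendix A

### Posterior calculations

**Proof of proposition 1**

If $\theta=0$, then $\tilde P$ is a function of $J$, and sampling only changes the law of $J$.

If $\theta>0$, rescale so that $\theta=1$ and absorb $\gamma(\{x_0\})$ into $J$. If nothing is left of $\gamma$, then $\tilde P=\delta_{x_0}$ and the claim is trivial. Otherwise $\gamma=SD$, where $S$ is gamma with shape $a$, $D$ is a Dirichlet process with parameter $\beta$, and $J,S,D$ are independent.

Once the positions of the $k$ observations equal to $x_0$ are specified, the sampling distribution is

$$\frac{J^kS^{n-k}}{(J+S)^n}\prod_{i:x_i\ne x_0}D(\mathrm dx_i).$$

Hence $D$ and $(J,S)$ remain independent *a posteriori*. By Ferguson (1973, theorem 1), the posterior of $D$ is Dirichlet with parameter $\beta+\sum_{i:x_i\neq x_0}\delta_{x_i}$.

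Since $\Gamma(n)(v+s)^{-n}=\int_0^\infty u^{n-1}e^{-u(v+s)}\mathrm du$, the posterior of $(J,S)$ is the law of the last two coordinates of a vector $(U,V,S^*)$ with distribution proportional to

$$u^{n-1}v^ke^{-uv}s^{a+n-k-1}e^{-(1+u)s}\,\mathrm du\;\mathbb P(J\in\mathrm dv)\,\mathrm ds.$$

Thus $S'=(1+U)S^*$ is unit-scale gamma with shape $a+n-k$. It is independent of $(U,V)$, which has law (3). Multiplying $S^*D+V\delta_{x_0}$ by $1+U$ does not change its normalization and gives the result, with $\gamma'=S'D$. ∎

**Proof of proposition 2**

Put $b_j=a-a_j-1$ for $j=2,3$. Let $s_1,s_2,s_3$ be purely imaginary with sum zero. The substitution $p_1=(1-p_2)r$ and two beta integrals give

$$\int\frac{\prod_jp_j^{a_j+s_j-1}}{1-p_2}\,\mathrm dp_1\mathrm dp_2=\frac{\prod_j\Gamma(a_j+s_j)}{\Gamma(a-1)\,(b_2-s_2)}.$$

The same formula holds with 3 in place of 2. Since $(b_2-s_2)+(b_3-s_3)=a_1+s_1+a-2$, the expectation of $\prod_jp_j^{s_j}$ under (4) is a constant multiple of

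$$\Gamma(a_1+s_1)(a_1+s_1+a-2)\cdot\frac{\Gamma(a_2+s_2)}{b_2-s_2}\cdot\frac{\Gamma(a_3+s_3)}{b_3-s_3}.$$

Up to constants, the three factors are the Mellin transforms of $Y_1$, $S_2/B_2$ and $S_3/B_3$. So the log-ratios of the coordinates have the same joint characteristic function under the two descriptions, which proves the representation. Sampling adds the counts to the parameters $a_j$, so (4) is conjugate.

Suppose that (4) were in $\mathscr D$. As it has a density, necessarily $\theta>0$. Then, for some ordering $(i,j,l)$ of the indices, $r=p_i/(p_i+p_j)$ is independent of $q=p_l$. The bracket in (4) equals $g_1(p_1)g_2(p_2)g_3(p_3)$, where $g_1(p)=1+p$ and $g_2(p)=g_3(p)=1/(1-p)$. Therefore

$$g_i\big((1-q)r\big)\,g_j\big((1-q)(1-r)\big)$$

is a function of $q$ times a function of $r$. It tends to 1 as $q\uparrow1$, so it cannot depend on $r$.

However, it equals $1/\{q+(1-q)^2r(1-r)\}$ if $l=1$. In the remaining cases we may take $i=1$, and it equals $\{1+(1-q)r\}/\{q+(1-q)r\}$. Both expressions depend on $r$, a contradiction. ∎

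## Appendix B

### Characterization of the conjugate normalized RMIs

We begin with two lemmas, both under the assumptions of proposition 3. For a non-negative variable $W$, let $W^+$ have the law of $W$ given $W>0$.

Taking $F=1$ in (5) gives $\mathbb E|Z|^n<\infty$, so (5) extends to bounded complex $F$. The assumptions are preserved if $Y$ or $Z$ is multiplied by a positive constant.

For real $t$ put $e_t(z)=z^{it}\mathbf 1\{z>0\}$. We use one further index $*$, with $e_*(z)=\mathbf 1\{z=0\}$, which counts as 0 in sums and exponents. Let $\mathcal A=\mathbb C[u]/(u^{n+1})$. Its invertible elements are those with non-zero constant term. Define

$$\varphi_j(t)=\mathbb E[e_t(Z_j)],\qquad\chi_j(t)=\mathbb E[e_t(Y_j)],\qquad G_j(t)=\sum_{m=0}^n\mathbb E[Z_j^me_t(Z_j)]\frac{u^m}{m!}\in\mathcal A .$$

These are continuous in $t\in\mathbb R$, and $\varphi_j(0),\chi_j(0)>0$. Write $[u^n]$ for the coefficient of $u^n$. The multinomial theorem and (5), with $F(z)=\prod_je_{t_j}(z_j)$, give

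$$n!\,[u^n]\prod_{j=1}^dG_j(t_j)=c\prod_{j=1}^d\chi_j(t_j)\qquad\text{whenever }\sum_jt_j=0.\tag{6}$$

We say that a multilinear form *splits* if it is a product of linear functionals, one in each argument. For this it suffices that its values on spanning families $\{g_r(t)\}_t$ of the respective spaces have the form $\prod_rf_r(t_r)$. Indeed, if the form is not zero, fix a point where this product is non-zero and free one argument at a time. After rescaling, this gives linear functionals $\ell_r$ with $\ell_r(g_r(t))=f_r(t)$.

**Lemma 1**

*There are $\theta\ge0$ and distinct indices $j,l$ such that $Z_j^+$ and $Z_l^+$ are of type $\theta$.*

**Proof of lemma 1**

For $r=1,\dots,n+1$ and $\tau\in\mathbb R$, set

$$E_r(\tau)=\operatorname{span}\{G_{2r-1}(t)G_{2r}(\tau-t):t\in\mathbb R\}\subset\mathcal A .$$

Let $O_r$ be the set of $\tau$ for which the image of $E_r(\tau)$ in $\mathbb C[u]/(u^2)$ is two-dimensional. This set is open, by continuity of $2\times2$ determinants.

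Suppose that every $O_r$ is dense. Then there are $\tau_r\in O_r$ with $\sum_r\tau_r=0$: choose the first $n-1$ freely, and use the fact that two dense open sets meet. Put $M=\prod_{j>2n+2}G_j(0)$, which is invertible. By (6), the form

$$\Lambda(g_1,\dots,g_{n+1})=[u^n](Mg_1\cdots g_{n+1})$$

splits on $\prod_rE_r(\tau_r)$, say as $\prod_r\ell_r(g_r)$.

Each $E_r(\tau_r)$ contains elements $f_r=1+O(u)$ and $w_r=u+O(u^2)$. Since $\Lambda(w_1,\dots,w_{n+1})=0$, some $\ell_r(w_r)$ vanishes. The value of $\Lambda$ therefore remains zero when one $w_q$, with $q\ne r$, is replaced by $f_q$. But that value is the constant term of $M$, a contradiction.

We may thus assume that $O_1$ misses a non-empty open interval $I$. For $j=1,2$, the function $s\mapsto\mathbb E[Z_j^s;Z_j>0]$ is continuous on $0\le\operatorname{Re}s\le1$, holomorphic inside, and not identically zero. By Schwarz reflection, $\varphi_j$ vanishes on no interval. Hence

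$$h_j(t)=\mathbb E[Z_je_t(Z_j)]/\varphi_j(t)$$

is defined and continuous on the dense open set $D_j=\{t\in\mathbb R:\varphi_j(t)\ne0\}$. For $t\in D_1$ and $y\in D_2$,

$$G_1(t)G_2(y)=\varphi_1(t)\varphi_2(y)\big\{1+(h_1(t)+h_2(y))u+O(u^2)\big\}.$$

As $I\cap O_1=\emptyset$, there is a function $k$ on $I$ such that

$$h_1(t)+h_2(y)=k(t+y)\qquad\text{if }t\in D_1,\ y\in D_2,\ t+y\in I.\tag{7}$$

Every point of $I$ is such a sum, so $k$ is continuous. Given $t_0\in\mathbb R$, choose $y\in D_2$ with $t_0+y\in I$. Then (7) extends $h_1$ continuously to a neighbourhood of $t_0$. The same applies to $h_2$. So both functions extend continuously to $\mathbb R$, and (7) holds whenever $t+y\in I$.

Fix $\tau\in I$. For all small $\varepsilon$, all $t$ and $j=1,2$, we get

$$h_j(t+\varepsilon)-h_j(t)=k(\tau+\varepsilon)-k(\tau).$$

Thus $h_1$ and $h_2$ are affine with the same slope. Since $h_j(-t)=\overline{h_j(t)}$ and $h_j(0)>0$, we have $h_j(t)=b_j+i\theta t$ with $b_j>0$ and $\theta$ real.

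Let $\rho_j$ be the law of $\log Z_j^+$. Uniqueness of Fourier transforms gives

$$\theta\rho_j'=(b_j-e^y)\rho_j$$

in the sense of distributions. If $\theta=0$, then $Z_j^+=b_j$. Otherwise $\rho_j$ has density proportional to $\exp\{(b_jy-e^y)/\theta\}$. Integrability forces $\theta>0$, and $Z_j^+$ is then gamma with scale $\theta$. ∎

**Lemma 2**

*Suppose that $Z_1^+$ and $Z_2^+$ are of type $\theta$. Then at most one of $Z_3,\dots,Z_d$ is not of type $\theta$. Moreover, after multiplying $Y$ by a positive constant, $Y_1^+$ and $Y_2^+$ are of type $\theta$, and so is each $Y_j$, $j\ge3$, for which $Z_j$ is of type $\theta$.*

**Proof of lemma 2**

Multiplying $F$ by $\mathbf 1\{z_1>0,z_2>0\}$ shows that (5) persists, with a new constant, if the first two coordinates of both vectors are conditioned to be positive. The other coordinates are unaffected. We therefore assume that $Y_1,Y_2,Z_1,Z_2>0$.

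*The case $\theta=0$.* Let $Z_1=b_1$ and $Z_2=b_2$. By (5), $Y_1/Y_2=b_1/b_2$ almost surely, so independence makes $Y_1$ and $Y_2$ constant. Rescale so that $Y_1=b_1$, and apply (5) to functions of $(z_3/z_1,\dots,z_d/z_1)$. It follows that the law of $(Y_3,\dots,Y_d)$ has density

$$c^{-1}(b_1+b_2+z_3+\dots+z_d)^n$$

with respect to the law of $(Z_3,\dots,Z_d)$.

Both laws are products, so this density is almost everywhere the product of its marginal densities. These are polynomials, and by continuity the factorization holds on the product of the supports. If two of the supports had two points each, we would get

$$r(r+\delta+\varepsilon)=(r+\delta)(r+\varepsilon)$$

for some $r,\delta,\varepsilon>0$, which is false. So at most one $Z_j$ is non-constant. If $Z_j$ is constant, absolute continuity shows that $Y_j$ is the same constant.

*The case $\theta>0$.* Rescale so that $\theta=1$. Let $a_1,a_2$ be the shapes of $Z_1,Z_2$, and put $a=a_1+a_2$.

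*Step 1: removing the constraint in (6).* For $j=1,2$ and real $t$, we have $G_j(t)=\varphi_j(t)(1-u)^{-a_j-it}$ and $\varphi_j(t)\neq0$. Put $H_j=\chi_j/\varphi_j$ for $j=1,2$, and define

$$K_j(t)=(1-u)^{it}G_j(t)\quad(j\ge3),\qquad L(g)=n!\,[u^n]\big((1-u)^{-a}g\big).$$

Then (6) reads

$$L\Big(\prod_{j\ge3}K_j(t_j)\Big)=c\,H_1(t_1)H_2(t_2)\prod_{j\ge3}\chi_j(t_j),\qquad\sum_jt_j=0.$$

Take $t_3=-\tau$, with $\tau$ so small that $\chi_3(-\tau)\neq0$, and $t_4=\dots=t_d=0$. We find that $H_1(t+\tau)H_2(-t)$ does not depend on $t$, and so equals $H_1(\tau)$. In particular $H_1(t)H_2(-t)=1$, whence $H_1(t+\tau)=H_1(t)H_1(\tau)$.

Continuity and Hermitian symmetry give $H_1(t)=H_2(t)=r^{it}$ for some $r>0$. After dividing $Y$ by $r$, the variables $Y_1,Y_2$ have the laws of $Z_1,Z_2$, and

$$L\Big(\prod_{j\ge3}K_j(t_j)\Big)=c\prod_{j\ge3}\chi_j(t_j)\qquad\text{for all }t_3,\dots,t_d\in\mathbb R\cup\{*\}.\tag{8}$$

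Let $V_j=\operatorname{span}\{K_j(t):t\in\mathbb R\cup\{*\}\}$. This space contains the invertible element $K_j(0)$. By (8), the form $L(g_3\cdots g_d)$ splits on $V_3\times\dots\times V_d$.

Change variable by $1-u=e^{-v}$, so that $\mathcal A=\mathbb C[v]/(v^{n+1})$. A smooth function of $v$ determines an element of $\mathcal A$ through its Taylor polynomial at 0. With this convention,

$$L(e^{bv})=\prod_{m=0}^{n-1}(a+b+m),\qquad b\in\mathbb C.\tag{9}$$

If $Z_j$ is of type 1 with shape $b$, then $K_j(t)=\varphi_j(t)e^{bv}$ for all $t$, including $*$. Setting the other arguments in (8) equal to 0 shows that $\chi_j$ is proportional to $\varphi_j$. Hence $Y_j$ and $Z_j$ have the same law. This proves the second assertion of the lemma.

*Step 2: the structure of $V_j$ when $V_j\ne\mathcal A$.* Define a Radon measure on $\mathbb R$ by

$$\omega(\mathrm dy)=\exp(e^y)\,\mathbb P(Z_j>0,\ \log Z_j\in\mathrm dy).$$

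For real $t$ we have

$$K_j(t)=\int e^{it(y-v)}\exp(-e^{y-v})\,\omega(\mathrm dy),$$

where the integrand is expanded to order $n$ in $v$ and integrated coefficient by coefficient. The integrals converge because $\mathbb E[Z_j^n]<\infty$, and they grow at most polynomially in $t$.

Given $g\in C_c^\infty(\mathbb R)$, write $g(y)\exp(e^y)=\int\hat f(t)e^{ity}\mathrm dt$ with $\hat f$ a Schwartz function. Fubini's theorem gives

$$\int\hat f(t)K_j(t)\,\mathrm dt=\int g(y-v)\,\omega(\mathrm dy)\quad\text{in }\mathcal A.\tag{10}$$

The functions $\hat f$ arising here are dense in the Schwartz space. So a linear functional annihilates all the elements (10) if and only if it annihilates all $K_j(t)$, $t\in\mathbb R$. The two families therefore have the same span.

Every linear functional on $\mathcal A$ has the form $h\mapsto q(\partial)h(0)$, for a polynomial $q$ of degree at most $n$. If $V_j\neq\mathcal A$, some $q\ne0$ annihilates (10), which means that $q(\partial)\omega=0$ in the sense of distributions. Thus $\omega(\mathrm dy)=w(y)\mathrm dy$, where $w$ is a non-negative, non-zero exponential polynomial. The right-hand side of (10) becomes $\int g(y)w(y+v)\mathrm dy$.

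Let $W_j$ be the span of the translates of $w$, together with the constants if $\mathbb P(Z_j=0)>0$. We have shown that $V_j$ is the image of $W_j$ in $\mathcal A$. The space $W_j$ is finite-dimensional and invariant under differentiation and complex conjugation. It is therefore the solution space of a constant-coefficient differential equation of order $\dim W_j$, whose characteristic roots we call its *exponents*. In particular,

$$\dim V_j=\min(\dim W_j,\,n+1).$$

We record two consequences.

(i) *If $\dim V_j=1$, then $Z_j$ is of type 1.* Indeed, $V_j\neq\mathcal A$ and $W_j$ is spanned by a single function $e^{bv}$. So $Z_j$ has density proportional to $z^{b-1}e^{-z}$ on $(0,\infty)$, and necessarily $b>0$. Then $W_j$ does not contain the constants, so $\mathbb P(Z_j=0)=0$.

(ii) *If $V_j\ne\mathcal A$, then $W_j$ has a real exponent $b_j\ge0$ such that all its exponents have real part at least $b_j$.* To see this, consider $\int_{-\infty}^0e^{-sy}w(y)\mathrm dy$. It converges for $\operatorname{Re}s\le0$, and it continues to a rational function whose poles are the exponents of $w$. By Landau's theorem, the finite abscissa of convergence of the Laplace transform of a non-negative function is a singular point (Widder, 1941, chapter II, theorem 5b). Hence $w$ has a real exponent $b\ge0$, and none with smaller real part. Take $b_j=0$ if $\mathbb P(Z_j=0)>0$, and $b_j=b$ otherwise.

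*Step 3: two exceptional coordinates are impossible.* Suppose that neither $Z_3$ nor $Z_4$ is of type 1. By (i), $\dim V_3\ge2$ and $\dim V_4\ge2$.

For invertible $M$, the bilinear form $L(Mgh)$ is non-degenerate on $\mathcal A$: if the lowest term of $g$ has degree $m$ in $u$, take $h=u^{n-m}$. Suppose that $V_j=\mathcal A$ for some $j\ge3$. Choose $l\in\{3,4\}\setminus\{j\}$ and fix all other arguments at invertible elements. The resulting form on $V_j\times V_l$ has rank $\dim V_l\ge2$, although it splits. Hence $V_j\ne\mathcal A$ for every $j\ge3$, and (ii) applies to all of them.

Put $b=\sum_{j\ge3}b_j$, $L_0(g)=L(e^{bv}g)$ and $r_m=a+b+m>0$. By (9),

$$L_0(e^{\delta v})=p(\delta):=\prod_{m=0}^{n-1}(r_m+\delta).$$

Let $W_j'=e^{-b_jv}W_j$ for $j=3,4$. Both spaces contain 1. Fixing the arguments with $j\ge5$ at $e^{b_jv}$, the splitting property yields

$$L_0(fg)\,L_0(1)=L_0(f)\,L_0(g),\qquad f\in W_3',\ g\in W_4'.\tag{11}$$

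Each $W_j'$ has dimension at least two. So it contains either the function $v$, or a function $e^{\delta v}$ with $\delta\ne0$ and $\operatorname{Re}\delta\ge0$. Choose $f\in W_3'$ and $g\in W_4'$ of these forms.

Suppose first that $f=e^{\delta v}$ and $g=e^{\varepsilon v}$, with $\delta$ and $\varepsilon$ both non-real. Applying (11) to $g$ and to $\bar g$ gives

$$|p(\delta+\varepsilon)|=|p(\delta+\bar\varepsilon)|.$$

The two arguments have equal real parts, and imaginary parts of different absolute values. This is impossible, since $|p(x+iy)|$ is strictly increasing in $|y|$.

Otherwise we may assume, by symmetry, that $f=v$ or $f=e^{\delta v}$ with $\delta>0$. For real $x>-r_0$, put

$$R(x)=\frac{L_0(e^{xv}g)}{p(x)}=\begin{cases}\displaystyle\sum_{m=0}^{n-1}\frac1{r_m+x},&g=v,\\[3mm]\displaystyle\prod_{m=0}^{n-1}\Big(1+\frac{\varepsilon}{r_m+x}\Big),&g=e^{\varepsilon v}.\end{cases}$$

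Recall that $\varepsilon\ne0$ and $\operatorname{Re}\varepsilon\ge0$. In both cases, $|R|^2$ has strictly negative derivative on $[0,\infty)$. But (11) says that $R'(0)=0$ if $f=v$, and that $R(\delta)=R(0)$ if $f=e^{\delta v}$. This contradiction completes the proof. ∎

**Proof of proposition 3**

By lemmas 1 and 2, there is $\theta$ such that $Z_j^+$ is of type $\theta$ for all $j$, with at most one exception.

Suppose that two variables $Z_j$ and $Z_l$ are not of type $\theta$. If the exceptional index just mentioned exists, we may take it to be $j$. Lemma 2 can then be applied with any two of the remaining $d-2\ge2$ indices in the roles of 1 and 2, and it gives a contradiction.

After relabelling, $Z_1,\dots,Z_{d-1}$ are therefore of type $\theta$. By lemma 2, the variables $Y_1^+,Y_2^+,Y_3,\dots,Y_{d-1}$ have a common type. Finally, (5) with $F(z)=\mathbf 1\{z_1z_2=0\}$ shows that $Y_1,Y_2>0$ almost surely. ∎

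We now return to random measures. For $x\in\mathbb X^n$, let $\mu^x$ denote $\mu$ conditioned to give positive mass to each fixed atom occurring in $x$. This is again a CRM, and it differs from $\mu$ only in the laws of those finitely many masses.

**Lemma 3**

*Let $A_1,\dots,A_d$, with $d\ge2n+2$, be disjoint sets of positive $P_0$-measure whose union has $P_0$-measure one. For $m_n$-almost every $x$, the following holds. If $\Pi_x\in\mathscr N$, there is $\theta\ge0$ such that $\mu^x(A_j)$ is of type $\theta$ for all but at most one of those $A_j$ that are singletons or contain no coordinate of $x$.*

**Proof of lemma 3**

It suffices to consider $x$ in a fixed rectangle $C=A_{j_1}\times\dots\times A_{j_n}$. Let $n_j=\#\{i:j_i=j\}$, and let $B$ be the event that $\mu(A_j)>0$ whenever $n_j>0$. By independence, $\mathbb P(B)>0$. Moreover, $B$ holds almost surely on $\{X^{(n)}\in C\}$. With the convention $0^0=1$, define

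$$\mathrm d\mathbb Q=\frac{\mathbf 1\{X^{(n)}\in C\}}{\mathbb P(B)}\prod_j\tilde P(A_j)^{-n_j}\,\mathrm d\mathbb P.$$

This is a probability measure, equivalent to the restriction of $\mathbb P$ to $\{X^{(n)}\in C\}$. Under $\mathbb Q$, the measure $\mu$ has its prior law conditioned on $B$. Given $\mu$, the $X_i$ are independent with laws $\mu(\cdot\cap A_{j_i})/\mu(A_{j_i})$. Hence the $d$ blocks

$$\big(\mu|_{A_j},\ (X_i)_{i:j_i=j}\big),\qquad j=1,\dots,d,$$

are independent under $\mathbb Q$.

Consequently, for almost every $x\in C$, the $\mathbb Q$-conditional law of $(\mu(A_j))_j$ given $X^{(n)}=x$ is that of a vector $Y$ with independent coordinates. We have $Y_j>0$ when $n_j>0$. If $n_j=0$, or if $A_j$ is a singleton, then $Y_j$ has the law of $\mu^x(A_j)$.

The change-of-measure formula for conditional distributions gives, for almost every $x\in C$, a constant $c_x\in(0,\infty)$ such that

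$$c_x\,\mathbb E[F(Y)]=\int F\big(p(A_1),\dots,p(A_d)\big)\prod_jp(A_j)^{-n_j}\,\Pi_x(\mathrm dp)$$

for all scale invariant $F\ge0$. This is an identity between measures on the simplex, so one null set serves for all $F$. We may also assume that, $\Pi_x$-almost surely, $\sum_jp(A_j)=1$ and $p(A_j)>0$ whenever $n_j>0$.

Suppose now that $\Pi_x$ is the law of the normalization of a CRM $\eta$. The variables $\zeta_j=\eta(A_j)$ are independent, and

$$c_x\,\mathbb E[F(Y)]=\mathbb E\Big[F(\zeta)\,|\zeta|^n\prod_j\zeta_j^{-n_j}\Big].\tag{12}$$

Taking for $F$ the indicator of $(0,\infty)^d$ shows that no $\zeta_j$ is almost surely zero. Taking $F=1$, and using $|\zeta|\ge\zeta_l$ with $l\ne j$ together with independence, shows that $\mathbb E[\zeta_j^{-n_j}]<\infty$.

Let $Z_1,\dots,Z_d$ be independent, with laws proportional to $z^{-n_j}\mathbb P(\zeta_j\in\mathrm dz)$. Then (12) becomes (5), and proposition 3 gives the result. ∎

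**Proof of theorem 2**

We first show that, for $m_n$-almost every $x$,

$$\Pi_x\in\mathscr N\quad\Longrightarrow\quad\mu^x\text{ has the form (2).}\tag{13}$$

If $\kappa<\infty$, this is lemma 3 applied to the singletons of the support.

Let $\kappa=\infty$. Choose successively finer finite Borel partitions $\mathcal P_k$ of $\mathbb X$ with three properties:

- together they generate $\mathscr X$;
- each has at least $2n+2$ cells of positive $P_0$-measure;
- every cell of $\mathcal P_k$ that is not a singleton has $P_0$-measure at most $1/k$.

The last property is obtained by isolating finitely many atoms of $P_0$ and subdividing its diffuse part. Fix $x$ outside the null sets given by lemma 3 for these partitions, and suppose that $\Pi_x\in\mathscr N$.

Let $N_k$ be the union of the non-singleton cells of $\mathcal P_k$ that contain a coordinate of $x$, so that $P_0(N_k)\le n/k$. By lemma 3 there are $\theta_k\ge0$ and a cell $C_k$ such that $\mu^x(A)$ is zero or of type $\theta_k$ for every cell $A$ outside $N_k\cup C_k$.

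Pass to a subsequence along which $\theta_k\to\theta\in[0,\infty]$ and one of the following holds: either $P_0(C_k)\to0$, or $C_k=\{x_0\}$ for a fixed point $x_0$. This is possible because cells whose measure is bounded away from zero are eventually singletons from a finite set. Put $\mathbb X'=\mathbb X$ in the first case and $\mathbb X'=\mathbb X\setminus\{x_0\}$ in the second.

Set $\Psi_A(\lambda)=-\log\mathbb E[e^{-\lambda\mu^x(A)}]$. For each $\lambda>0$, this is a finite measure in $A$. Let $A\subset\mathbb X'$ be a union of cells of one of the partitions, and put $A_k=A\setminus(N_k\cup C_k)$. Since $P_0(A\setminus A_k)\to0$, we have $\mu(A\setminus A_k)\to0$ in probability, and the same holds for $\mu^x$. Thus $\Psi_{A_k}(\lambda)\to\Psi_A(\lambda)$. For large $k$,

$$\Psi_{A_k}(\lambda)=\Psi_{A_k}(1)\,\frac{\psi_{\theta_k}(\lambda)}{\psi_{\theta_k}(1)}.$$

If $\theta=\infty$, the last ratio tends to 1 for every $\lambda>0$. Then $\Psi_{\mathbb X'}$ would be a positive constant on $(0,\infty)$, which contradicts $\Psi_{\mathbb X'}(0+)=0$. Hence $\theta<\infty$ and

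$$\Psi_A(\lambda)=\beta(A)\psi_\theta(\lambda),\qquad\beta(A):=\Psi_A(1)/\psi_\theta(1).$$

Both sides are finite measures in $A$, so the identity extends to all Borel subsets of $\mathbb X'$. The restriction of $\mu^x$ to $\mathbb X'$ is therefore of type $\theta$. It is independent of the remaining mass, and (13) follows.

Under (b), $\mu^x$ has the law of $\mu$ for every $x$. The non-negligible set contains a point at which (13) is valid, and the conclusion follows.

Under (a), let $T$ be the set of fixed atoms $z$ with $\mathbb P(\mu(\{z\})=0)>0$. Suppose that $P_0(T)=1$. Then $T$ has at least four points. For $z\in T$, the sample $x=(z,\dots,z)$ has positive probability, so $\mu^x$ has the form (2). But $\mu^x$ has at least three fixed atoms whose masses vanish with positive probability, whereas (2) allows at most one.

Hence $P_0(T)<1$, and

$$m_n\big((\mathbb X\setminus T)^n\big)=\mathbb E\big[\tilde P(\mathbb X\setminus T)^n\big]>0.$$

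For $x$ in this set $\mu^x$ has the law of $\mu$, and (13) completes the proof. ∎

**Proof of theorem 1**

Sufficiency is proposition 1. For $\kappa\ge4$, necessity is theorem 2(a) with $n=1$. If $\kappa=1$, then $\tilde P$ is deterministic and its law is in $\mathscr D$.

If the support is $\{z_1,z_2\}$, independence and $\mu(\mathbb X)>0$ imply that one of the two masses, say $\mu(\{z_1\})$, is almost surely positive. Then $\tilde P$ is the normalization of $\delta_{z_1}+J\delta_{z_2}$ with $J=\mu(\{z_2\})/\mu(\{z_1\})$, so its law is in $\mathscr D$. ∎

**Proof of corollary 1**

In each case $\kappa\ge2n+2$, and every fixed atom has almost surely positive mass. For a normalized HRMI, the latter holds because the Lévy measure is infinite. If $\{x:\Pi_x\in\mathscr N\}$ is non-negligible, theorem 2(b) shows that $\mu$ has the form (2).

If there are no fixed atoms, then $J=0$. Since $\tilde P$ is not deterministic, $\theta>0$, and $\tilde P$ is a Dirichlet process.

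In the homogeneous case, take $A=\mathbb X\setminus\{x_0\}$. Then $\alpha(A)>0$ and $\alpha(A)\psi=\beta(A)\psi_\theta$. The absence of drift excludes $\theta=0$. So $\psi$ is the Laplace exponent of a gamma subordinator, and $\tilde P$ is again a Dirichlet process. ∎
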